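# A SHORT CONVERGENCE PROOF FOR THE IUSEM–KALLIO INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Kallio proved two convergence theorems for an interior point method, built on Bregman distances, for convex-concave saddle point problems that have a solution. We give shorter proofs of both. The first theorem covers all perturbation rules satisfying three conditions. Here one two-sided inequality replaces the second order analysis of the search curve, so that the Bregman function needs no Hessian. The second theorem covers proximal perturbations, for a continuously differentiable function on nonnegative orthants and a separable Bregman function. It was proved under strict complementarity or bilinearity, with a separate argument for each case. We give a single argument which uses neither assumption.

**Keywords:** Saddle point problems, interior point methods, Bregman distances, strict complementarity.

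## 1. Introduction

Let $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ be closed convex sets with nonempty interior, and let $L:\mathbf R^n\times\mathbf R^m\to\mathbf R$ be convex in its first argument and concave in its second. A solution of the saddle point problem SPP($L,X,Y$) is a pair $(x^*,y^*)\in X\times Y$ with

$$L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)\qquad\text{for all }(x,y)\in X\times Y.\tag{1}$$

Korpelevich's method [5] approaches this problem with gradients taken at an auxiliary point. Kallio and Ruszczyński [4] allowed a wide class of auxiliary points, called perturbations, and tied the stepsize to a gap between two values of $L$. Iusem and Kallio [3] combined this scheme with the Bregman curves of [2], which keep the iterates interior. Their analysis consists of two theorems.

Theorem 1 of [3] gives convergence for every perturbation rule satisfying conditions A1–A3 below. The main task is to show that the gap tends to zero. In [3] this is done by differentiating the search curve, bounding the inverse Hessian of the Bregman function, and deducing a lower bound on the stepsize from Taylor's theorem. In Section 3 we bound the gap directly by a multiple of the distance between consecutive iterates. The stepsize cancels from this estimate, and second derivatives never appear. We keep from [3] the descent inequality for the distance to a solution, and the usual passage from an optimal cluster point to convergence.

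Theorem 2 of [3] treats a proximal perturbation on orthants, with $L$ continuously differentiable and a separable Bregman function. Condition A3 may fail for this rule, and the proof splits in two. If all solutions are strictly complementary, it studies the solution set of an auxiliary variational inequality on a face. If $L$ is bilinear, it uses Tucker's theorem [9]. In Section 4 we replace both parts by one telescoping sum, and neither hypothesis is needed.

The work closest to that argument is Orabona's [6]. He proves convergence without strict complementarity for a different method, optimistic multiplicative weights, on simplices, with a Lipschitz gradient and a small constant stepsize. We follow his idea of measuring the nonoptimality of a cluster point by the mass on the coordinates where the gradient has the wrong sign [6, Lemma 9]. His treatment uses an inequality specific to the Kullback–Leibler divergence [6, Lemma 10]. We control this mass by the three-point identity in a single coordinate, which works for every separable Bregman function and needs no Lipschitz constant.

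No result of [3] or [6] is assumed. Beyond elementary convexity, the proofs of the two theorems use only two textbook facts from [7], stated where they are needed. Section 5 records a further shortcut, available under the original hypotheses of the second theorem.

## 2. Bregman functions

Let $C\subset\mathbf R^p$ be closed and convex, with nonempty interior $C^o$. We call $g:C\to\mathbf R$ a *Bregman function* if it satisfies B1–B5 below, where

$$D(u,z)=g(u)-g(z)-\langle\nabla g(z),u-z\rangle\qquad(u\in C,\ z\in C^o).\tag{2}$$

- **B1.** $g$ is strictly convex and continuous on $C$.
- **B2.** $g$ is differentiable on $C^o$.
- **B3.** For each $u\in C$, the function $D(u,\cdot)$ has bounded level sets.
- **B4.** $D(u,z^k)\to0$ whenever $z^k\in C^o$ and $z^k\to u$.
- **B5.** $\nabla g$ maps $C^o$ onto $\mathbf R^p$.

Every Bregman function in the sense of [3] satisfies these conditions. There, B2 also requires a Hessian with eigenvalues bounded away from zero on bounded sets, and B3 is imposed in both arguments.

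By B1, $D(u,z)\ge0$, with equality only for $u=z$. Expanding (2) gives the standard three-point identity

$$D(u,z')=D(u,z)+D(z,z')+\langle\nabla g(z)-\nabla g(z'),u-z\rangle,\tag{3}$$

which for $u=z'$ reads

$$D(z,z')+D(z',z)=\langle\nabla g(z)-\nabla g(z'),z-z'\rangle.\tag{4}$$

By B1 and B5, $\nabla g:C^o\to\mathbf R^p$ is a bijection. Its inverse is continuous. Indeed, $(\nabla g)^{-1}(v)$ is the only maximizer of $\langle v,\cdot\rangle-g$ on $C$, hence the only subgradient of the conjugate $g^*$ at $v$, and a finite convex function with a unique subgradient at each point is continuously differentiable [7, Theorems 23.5, 25.1, 25.5].

It is known from Solodov and Svaiter [8] that the next property needs no second derivatives. We include a proof of the case we use.

**Proposition 1.** *If $\{u^k\}\subset C$ and $\{z^k\}\subset C^o$ are bounded and $D(u^k,z^k)\to0$, then $u^k-z^k\to0$.*

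**Proof:** Convexity gives $\langle\nabla g(z),u-z\rangle\le2\big[g(\tfrac{u+z}2)-g(z)\big]$, that is,

$$D(u,z)\ge g(u)+g(z)-2g\big(\tfrac{u+z}2\big).$$

By B1 the right side is continuous on $C\times C$ and positive for $u\ne z$. So every cluster point of $\{(u^k,z^k)\}$ lies on the diagonal. □

## 3. The method with general perturbations

Put $C=X\times Y$ and $p=n+m$, and let $g$ be a Bregman function on $C$. (In [3], $g$ is the sum of Bregman functions $g_X$ on $X$ and $g_Y$ on $Y$.) For $z=(x,y)$ and $w=(\xi,\eta)$ define the gap

$$G(z,w)=L(x,\eta)-L(\xi,y).\tag{5}$$

It is convex in $z$, and $G(w,z)=-G(z,w)$. By (1), a point $z^*\in C$ is a solution if and only if $G(w,z^*)\ge0$ for all $w\in C$.

A perturbation rule assigns to each $z\in C^o$ a nonempty set $W(z)\subset C$, written $\Delta(z)\times\Gamma(z)$ in [3]. The conditions on it are the following.

- **A1.** $G(z,w)\ge0$ for $w\in W(z)$, and equality is possible only if $z$ is a solution.
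- **A2.** $W$ maps bounded subsets of $C^o$ to bounded sets.
- **A3.** If $z^\ell\to\bar z$, $w^\ell\in W(z^\ell)$ and $G(z^\ell,w^\ell)\to0$, then $\bar z$ is a solution.

Fix $0<\gamma\le\beta<1$ and $z^0\in C^o$. Given $z^k=(x^k,y^k)$, the method of [3] proceeds as follows.

*Step 1: Perturbation.* Pick $w^k=(\xi^k,\eta^k)\in W(z^k)$ and put $\sigma_k=G(z^k,w^k)$. Stop if $\sigma_k=0$.

*Step 2: Direction.* Pick a subgradient $d^k$ of $G(\cdot,w^k)$ at $z^k$. Equivalently, $d^k=(d_x^k,-d_y^k)$, where $d^k_x$ is a subgradient of $L(\cdot,\eta^k)$ at $x^k$ and $d^k_y$ is a supergradient of $L(\xi^k,\cdot)$ at $y^k$.

*Step 3: Stepsize.* For $t>0$ define $z(t)\in C^o$ and $\rho_k(t)$ by

$$\nabla g(z(t))=\nabla g(z^k)-td^k,\qquad \rho_k(t)=D(z^k,z(t))/t,\tag{6}$$

and pick $\tau_k>0$ with

$$(1-\beta)\sigma_k\le\rho_k(\tau_k)\le(1-\gamma)\sigma_k.\tag{7}$$

*Step 4: Update.* Put $z^{k+1}=z(\tau_k)$.

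Condition (7) is the test (28) of [3], divided by $\tau_k$ and rearranged.

**Theorem 1.** *Suppose that SPP($L,X,Y$) has a solution, that $g$ satisfies B1–B5, and that $W$ satisfies A1 and A2. Then Step 3 can always be carried out, and if the method stops, it stops at a solution. If it does not stop, then*

*i) all iterates lie in $C^o$;*

*ii) $D(z^*,z^k)$ is strictly decreasing for every solution $z^*$, and $\sum_k\tau_k\sigma_k<\infty$;*

*iii) $\{z^k\}$ is bounded;*

*iv) $\sigma_k\to0$;*

*v) $z^{k+1}-z^k\to0$;*

*vi) if A3 also holds, $\{z^k\}$ converges to a solution.*

**Proof:** The iterates are interior by (6) and B5, and the claim on stopping follows from A1. Let $\sigma_k>0$ and let $z^*$ be a solution. For $u\in C$, Step 2 gives

$$\langle d^k,u-z^k\rangle\le G(u,w^k)-\sigma_k=-G(w^k,u)-\sigma_k,$$

so by (3) and (6),

$$D(u,z(t))\le D(u,z^k)-t\big[\sigma_k-\rho_k(t)+G(w^k,u)\big].\tag{8}$$

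We deduce the two-sided inequality

$$\sigma_k-\frac{D(z^*,z^k)}t\ \le\ \rho_k(t)\ \le\ \|d^k\|\,\|z(t)-z^k\|.\tag{9}$$

The left half comes from (8) with $u=z^*$, and the right half from (4) and (6).

Since $(\nabla g)^{-1}$ is continuous, $\rho_k$ is continuous and $z(t)\to z^k$ as $t\downarrow0$. By (9), $\rho_k(t)$ tends to $0$ as $t\downarrow0$ and exceeds $(1-\beta)\sigma_k$ for large $t$. Hence (7) has a solution. For any such $\tau_k$, (8) yields

$$D(u,z^{k+1})\le D(u,z^k)-\gamma\tau_k\sigma_k-\tau_kG(w^k,u)\qquad(u\in C).\tag{10}$$

Taking $u=z^*$ proves (ii), and (iii) follows by B3. By (7), $D(z^k,z^{k+1})\le\tau_k\sigma_k\to0$, so Proposition 1 gives (v).

By A2, $\{w^k\}$ is bounded. A finite convex-concave function on $\mathbf R^n\times\mathbf R^m$ is Lipschitz on bounded sets [7, Theorem 35.1], so $\{d^k\}$ is bounded too. Now (7) and (9) give (iv):

$$(1-\beta)\sigma_k\le\|d^k\|\,\|z^{k+1}-z^k\|\to0.$$

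Finally, let $\bar z$ be a cluster point of $\{z^k\}$. Under A3 it is a solution, by (iv). Then $D(\bar z,z^k)$ decreases by (ii), and its limit is $0$ by B4. Proposition 1 gives $z^k\to\bar z$. □

## 4. The method with proximal perturbations

In this section $X=\mathbf R^n_+$, $Y=\mathbf R^m_+$, $L$ is continuously differentiable, and the Bregman function is separable: $g(z)=\sum_jg_j(z_j)$. Let $D_j$ be the distance associated with $g_j$. It satisfies (3) and (4). By B1 and B5, $g_j'$ is an increasing bijection of $(0,\infty)$ onto $\mathbf R$, and hence continuous. By B4, $D_j(0,t)\to0$ as $t\downarrow0$.

Put $T=(\nabla_xL,-\nabla_yL)$. The convex function $G(\cdot,u)$ vanishes at $u$ and has gradient $T(u)$ there, so

$$G(w,u)\ge\langle T(u),w-u\rangle.\tag{11}$$

In particular, $u\in C$ is a solution if $T(u)\ge0$ and $\langle T(u),u\rangle=0$.

Fix $\lambda,\mu>0$, and put $\lambda_j=\lambda$ for $j\le n$ and $\lambda_j=\mu$ for $j>n$. The *proximal perturbation* of $z=(x,y)\in C^o$ is the minimizer $w=(\xi,\eta)$ over $C$ of

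$$F_z(u)=G(u,z)+\sum_jD_j(u_j,z_j)/\lambda_j.\tag{12}$$

This problem splits into one for $\xi$ and one for $\eta$, which are (43) and (44) of [3].

**Proposition 2.** *In the setting of this section, the minimizer $w$ exists, is unique and lies in $C^o$, and the rule $W(z)=\{w\}$ satisfies A1 and A2. With $e=(\nabla_xL(\xi,y),-\nabla_yL(x,\eta))$ we have, for every $j$,*

$$g_j'(w_j)=g_j'(z_j)-\lambda_je_j,\tag{13}$$

$$D_j(w_j,z_j)/\lambda_j\le e_j(z_j-w_j)\le G(z,w).\tag{14}$$

**Proof:** Let $z\in(0,R]^p$, and let $K$ bound all $|T_j|$ on $[0,R]^p$. By (11),

$$F_z(u)\ge\sum_j\big[D_j(u_j,z_j)/\lambda_j-K|u_j-z_j|\big].$$

If $u_j\le R$, the $j$th term is at least $-KR$. If $u_j\ge R$, then by (3) it is at least $D_j(u_j,R)/\lambda_j-Ku_j$, which tends to $\infty$ with $u_j$ because $g_j'$ does. So $F_z(u)\to\infty$ as $\|u\|\to\infty$, uniformly for $z\in(0,R]^p$. As $F_z$ is continuous and strictly convex, $w$ exists and is unique. Since $F_z(w)\le F_z(z)=0$, the uniformity also gives A2.

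No coordinate of $w$ is zero, because $\partial F_z/\partial u_j\to-\infty$ as $u_j\downarrow0$. Thus $\nabla F_z(w)=0$. This is (13), since $e$ is the gradient of $G(\cdot,z)$ at $w$.

The first inequality in (14) follows from (13) and (4). It shows that all terms of $\langle e,z-w\rangle$ are nonnegative. By convexity their sum is at most $G(z,z)-G(w,z)=G(z,w)$, which proves the second inequality.

In particular $G(z,w)\ge0$. If $G(z,w)=0$, then $w=z$ by (14) and $T(z)=e=0$ by (13), so $z$ is a solution. This is A1. □

The next result is Theorem 2 of [3] without the hypothesis of strict complementarity or bilinearity.

**Theorem 2.** *Suppose that $X=\mathbf R^n_+$, $Y=\mathbf R^m_+$, $L$ is continuously differentiable, SPP($L,X,Y$) has a solution, and $g$ is separable and satisfies B1–B5. Then the method of Section 3 with proximal perturbations either stops at a solution or converges to one.*

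**Proof:** By Proposition 2, Theorem 1 applies, except for item (vi). We may assume that the method does not stop. Let $e^k$ be the vector $e$ belonging to $z^k$.

*(a) Cluster points are complementary.* Since $\sigma_k\to0$, (14) and Proposition 1 give $w^k-z^k\to0$. The gradient of $L$ is uniformly continuous on bounded sets, so

$$d^k-T(z^k)\to0,\qquad e^k-T(z^k)\to0.\tag{15}$$

If $u$ is a cluster point of $\{z^k\}$ and $u_j>0$, passing to the limit in (13) gives $T_j(u)=0$. Thus

$$u_jT_j(u)=0\qquad\text{for every cluster point $u$ and every }j.\tag{16}$$

Fix a cluster point $\bar z$ and let $N=\{j:T_j(\bar z)<0\}$. By (10), (11) and (16),

$$D(\bar z,z^{k+1})-D(\bar z,z^k)\le-\tau_k\langle T(\bar z),w^k\rangle\le\sum_{j\in N}|T_j(\bar z)|\,\tau_kw_j^k.\tag{17}$$

*(b) The sequence converges to $\bar z$.* Suppose not. Choose $c>0$ and a closed ball $B$ centered at $\bar z$, so small that infinitely many iterates lie outside $B$ and $T_j\le-2c$ on $B$ for all $j\in N$. Let $a\to\infty$ through indices for which $z^a\in B$ and $z^a\to\bar z$. Let $b=b(a)$ be the first index after $a$ with $z^b\notin B$.

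Take $j\in N$. For large $a$ and $a\le k<b$, (15) gives $d_j^k\le-c$ and $e_j^k\le-c$. Identity (3) for $D_j$, with $u=0$, therefore yields

$$c\,\tau_kz_j^k\le-\tau_kd_j^kz_j^k\le D_j(0,z_j^{k+1})-D_j(0,z_j^k),$$

and (14) yields $c\,(w_j^k-z_j^k)\le\sigma_k$. Multiply the latter inequality by $\tau_k$, add it to the former, and sum over $k$:

$$c\sum_{k=a}^{b-1}\tau_kw_j^k\le D_j(0,z_j^b)+\sum_{k\ge a}\tau_k\sigma_k.\tag{18}$$

Both terms on the right tend to $0$ as $a\to\infty$. The second is the tail of a convergent series. For the first, $z^{b-1}\in B$ and $z^b-z^{b-1}\to0$, so every cluster point $u$ of the points $z^b$ lies in $B$. Then $T_j(u)<0$, and $u_j=0$ by (16). Hence $z_j^b\to0$ and $D_j(0,z_j^b)\to0$.

Summing (17) and using B4 and (18), we get

$$D(\bar z,z^b)\le D(\bar z,z^a)+\sum_{j\in N}|T_j(\bar z)|\sum_{k=a}^{b-1}\tau_kw_j^k\to0.$$

By Proposition 1, $z^b\to\bar z$. This contradicts $z^b\notin B$.

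*(c) The limit is a solution.* Suppose $j\in N$. By (b) and (15), $d_j^k<0$ for all large $k$. By (6) the positive numbers $z_j^k$ are eventually increasing, so $\bar z_j>0$, contrary to (16). Hence $T(\bar z)\ge0$. Together with (16) and (11), this shows that $\bar z$ is a solution. □

The arguments for (16) and for part (c) are those of [3]. Part (b) takes the place of Propositions 3–5 there and of the two cases built on them.

## 5. Strict complementarity and linear programming

Theorem 2 covers problems that Theorem 2 of [3] does not. For example, $L(x,y)=x^2-y^2$ on $\mathbf R_+\times\mathbf R_+$ is not bilinear, and $T$ vanishes at its only saddle point $(0,0)$.

If only the original statement is wanted, part (b) can be shortened further. Suppose that some solution $z^*$ satisfies $z_j^*+T_j(z^*)>0$ for all $j$. The strict complementarity assumption of [3] asks this of every solution. A bilinear $L$ is the Lagrangian of a linear program, and by Tucker's theorem [9] a solvable linear program has a primal-dual optimal pair with this property.

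The optimality conditions give $T(z^*)\ge0$ and $\langle T(z^*),z^*\rangle=0$, so the first inequality of (17) also holds with $z^*$ in place of $\bar z$. Let $j\in N$, so that $\bar z_j=0$. Then $z_j^*=0$, since otherwise $g_j'(0+)=-\infty$ would make $D_j(z_j^*,z_j^k)$ unbounded, contrary to Theorem 1(ii). Hence $T_j(z^*)>0$.

We can therefore choose $M>0$ with $T(\bar z)+MT(z^*)\ge0$. Adding the inequality for $\bar z$ to $M$ times the one for $z^*$ shows that

$$D(\bar z,z^k)+M\,D(z^*,z^k)$$

is nonincreasing. Its second term converges, so its first term does too, and by B4 that limit is $0$. Proposition 1 gives $z^k\to\bar z$. This condenses the argument given in [3] for linear programming, and shows that it handles the strictly complementary nonlinear case as well.
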